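# The Sample Complexity of Score-Based Pay-Your-Bid Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Pay-your-bid auctions can now be trained on samples of bidders' values. The bidders, however, play an equilibrium of the true prior, so sampling error changes their incentives as well as the seller's estimates. We determine the cost of this effect for one item and $N\ge2$ bidders with independent values in $[0,1]$. We study deterministic score auctions: each bid is scored on its own, the highest eligible score wins under a fixed tie-breaking order, and the winner pays her bid. Learning such an auction with equilibrium revenue within $\epsilon$ of optimal takes $\tilde\Theta(N\epsilon^{-2}+\epsilon^{-3})$ samples, whereas truthful auctions take $\tilde\Theta(N\epsilon^{-2})$. The lower bound holds even if the seller selects the equilibrium. The upper bound is efficient and holds in every equilibrium without overbidding.

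## 1 Introduction

Automated mechanism design replaces knowledge of the prior with samples from it. For truthful single-item auctions the statistical question is settled: with independent values in $[0,1]$, losing at most $\epsilon$ in revenue takes $\tilde\Theta(N\epsilon^{-2})$ samples [10]. That analysis relies on bidders behaving the same way under every prior.

Ho, Niu, Vitercik and Wang [12] bring this approach to pay-your-bid auctions. They give each bidder a neural score function, train on a fixed sample of value profiles, and differentiate through the bidders' equilibrium using a perturbed game. Their guarantees concern optimization. This leaves a question that no optimizer can avoid: how close to optimal can a score auction be if it is chosen from $n$ samples and then played in equilibrium under the true prior?

**Main contributions.** We answer this question, up to logarithmic factors, for deterministic single-item score auctions with independent values in $[0,1]$. **First**, for $N\ge2$ every learner needs $\Omega(N\epsilon^{-2}+\epsilon^{-3})$ samples, whatever score functions it uses and even if it is judged by its best equilibrium (Theorem 4.1). With two bidders, the worst-case revenue loss is therefore of order at least $n^{-1/3}$, against $\tilde O(n^{-1/2})$ for truthful auctions. **Second**, an efficient learner matches this bound in every equilibrium without overbidding (Theorem 5.2). It perturbs bidders' incentives along the revenue gradient. Ho et al. use such a perturbation to estimate a derivative, and we build it into the auction that is deployed.

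**Scope.** Our class is the architecture of [12] with softmax replaced by max, a fixed tie-breaking order, and a constant no-sale score. Ho et al. also use max when they report revenue, but their no-sale score may depend on all bids. Our lower bound covers neither that option nor positive temperatures. It is a worst-case statement and says nothing about their uniform test priors.

## 2 Related Works

**Learning truthful auctions.** Cole and Roughgarden [5] posed the sample complexity question. Guo, Huang and Zhang [10] resolved it using the strong revenue monotonicity of Devanur, Huang and Psomas [6]. Our algorithm starts from the dominated empirical distribution of [10], and Lemma C.3 is a variant of the monotonicity theorem of [6]. The $N\epsilon^{-2}$ part of our lower bound adapts the construction in [10].

**Learning non-truthful auctions.** Hartline and Taggart [11] obtain near-optimal winner-pays-bid mechanisms in much more general environments. Their mechanisms rank each bid against further equilibrium bids at run time. Ours use only value samples drawn in advance. Fu and Lin [9] learn the utilities and approximate equilibria of a first-price auction from $\tilde O(N\epsilon^{-2})$ value samples. Our lower bound shows that, for few bidders, designing for exact equilibrium is harder. The revelation gap of Feng and Hartline [8] points the other way, exhibiting settings where non-truthful mechanisms are more robust. More elaborate mechanisms can also have the bidders supply the prior [3], which is one reason we fix the no-sale rule.

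**Equilibria of first-price auctions.** These games are not monotone in bid functions [1]. We work with logarithms of bid distributions, as in the classical differential equations [13]. In these coordinates, interactions cancel in pairs as they do in zero-sum polymatrix games [4]. Our hard instance uses an effect familiar from Varian's model of sales [16]: a small chance of facing no competition fixes a player's equilibrium payoff.

## 3 Learning a Score Auction from Samples

There is one item. Bidder $i\in[N]$ has value $t_i\sim F_i$ on $[0,1]$, independently of the others. Let $\mathrm{OPT}(F)$ be Myerson's optimal revenue for the product prior $F$ [15].

**Definition 3.1 (Score auction).** Bidder $i$ has a measurable set $\mathcal A_i\subseteq(0,1]$ of eligible bids and a measurable score $h^{(i)}:\mathcal A_i\to\mathbb R$. She may also abstain, which we write as the bid $0$. The eligible bid with the highest score wins and is paid. Ties follow a fixed order of the bidders. We write $a\succ b$ if one bidder's bid $a$ beats another's bid $b$.

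Given a strategy profile, let $\pi_i(a)$ be the probability that bid $a$ wins for bidder $i$, and let $U_i(t)=\sup_a(t-a)\pi_i(a)$.

**Definition 3.2 (Equilibrium).** A profile of possibly mixed strategies is an equilibrium if, almost surely, each bid attains $U_i(t_i)$ and does not exceed $t_i$. It is *$\epsilon$-optimal* if its expected revenue is at least $\mathrm{OPT}(F)-\epsilon$.

A *learner* is a possibly randomized map from $n$ independent value profiles to a score auction. We use one result on truthful learning.

**Fact 3.3 ([10], Lemmas 6–8 and the proof of Theorem 1(4)).** From $O(N\epsilon^{-2}\ln^2(N/\epsilon\beta))$ samples one can efficiently compute a product distribution $\tilde F$, supported on the sampled values and $0$, with the following property. With probability at least $1-\beta$, each $F_i$ stochastically dominates $\tilde F_i$, and $\mathrm{OPT}(\tilde F)\ge\mathrm{OPT}(F)-\epsilon$.

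**Conventions.** The symbols $O(\cdot)$ and $\lesssim$ hide absolute constants, and null sets are ignored. An *agent* of a bidder is a quantile $y\in(0,1]$ of her distribution, with larger quantiles having larger values. The *mass* of a set of agents is its measure under $\nu(dy)=dy/y$. If scores are nondecreasing in quantiles, then for $a\in\mathcal A_i$,

$$-\ln\pi_i(a)=\text{total mass of the opposing agents whose bids beat }a.\tag{1}$$

## 4 A Lower Bound for Every Learner

**Theorem 4.1.** There is an absolute constant $c_0>0$ such that the following holds for all $N\ge2$ and $0<\epsilon\le c_0$. Suppose that for every $F$, with probability at least $2/3$, a learner outputs a score auction having at least one $\epsilon$-optimal equilibrium. Then $n\ge c_0(N\epsilon^{-2}+\epsilon^{-3})$.

The cubic term comes from two bidders. Let $\epsilon=c\eta$ and $\xi=K\eta$, where $c$ is a small constant and $K$ a large one. Put

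$$r_0=\frac12+\frac1{4(1-\eta)},\qquad r=r_0+\frac\eta{10}.$$

Bidder 1's value is distributed as follows.

| Value | $0$ | uniform on $[r_0,r)$ | $r$ | $1$ |
|---|---|---|---|---|
| Probability | $p$ | $p$ | $\frac12-2p$ | $\frac12$ |

Bidder 2's value at quantile $z$ is

$$v(z)=\begin{cases}0,&z<\frac14,\\ \frac13+\eta(z-\frac14),&\frac14\le z<\frac34,\\ \frac12+\frac\eta{10}(z-\frac34),&z\ge\frac34.\end{cases}$$

Let $F$ be the prior with $p=\eta$, and let $F'$ be the prior with $p=e^\xi\eta$.

**Theorem 4.2 (No common good auction).** For suitable constants $c,K$ and all sufficiently small $\eta$, no score auction has an $\epsilon$-optimal equilibrium under both $F$ and $F'$.

*Proof sketch.* In a near-optimal auction, bidder 1's value $r$ must beat bidder 2's quantiles up to some cut $\zeta$ near $7/8$. Bidder 1's incentives at value $1$ let $\zeta$ rise by only $O(\epsilon)$ when $F$ is replaced by $F'$.

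Bidder 2, meanwhile, can bid low and win whenever bidder 1 has value zero. Under $F'$ this option is better by a factor $e^\xi$. Her values near the cut are so tightly packed that $\zeta$ must rise by $\Omega(\xi)$, a contradiction. The main work is to show that no menu of bids lets the equilibrium offset this factor. Appendix B gives the proof. ∎

The two priors differ by a relative amount $O(\eta)$ on an event of probability $O(\eta)$. Distinguishing them therefore takes $\Omega(\eta^{-3})$ samples.

## 5 A Matching Algorithm

### 5.1 Levels and prices

The algorithm builds a finite ranked list of *levels*. Each level $\ell$ belongs to one bidder and has a value threshold $\theta_\ell$. In the *reference play*, each bidder takes her highest level whose threshold she meets, and abstains if there is none. In this play, let $m_\ell$ be the mass of agents at $\ell$, let $X_\ell$ be the winning probability of a bid at $\ell$, and let $p_\ell$ be the probability that $\ell$ is the winning level.

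A *step* $I=(\ell^-,\ell^+)$ is a pair of consecutive levels of one bidder. It inherits the threshold $\theta_I$ and the other parameters of its upper level $\ell^+$. We write $\ell\in I$ if $\ell$ is ranked strictly between the two, and set

$$\Delta_I=\sum_{\ell\in I}m_\ell=\ln\frac{X_{\ell^+}}{X_{\ell^-}}.$$

Given numbers $\Gamma_I\ge0$, define prices $b^\Gamma$ as follows. Each bidder's lowest level costs its threshold, and along each step

$$\theta_I-b^\Gamma_{\ell^+}=e^{-\Gamma_I}\,(\theta_I-b^\Gamma_{\ell^-}).\tag{2}$$

The prices $\bar b=b^\Delta$ make the reference play an equilibrium. This is the usual conversion of a truthful auction (see [11]), and it requires the true prior. At these prices, moving mass up across $I$ changes revenue at the rate

$$c_I=\sum_{\ell\in I}(\theta_I-\bar b_\ell)\,p_\ell.$$

We estimate $\Delta_I$, and then make a step slightly cheaper if $c_I>0$ and slightly dearer if $c_I<0$. We also keep thresholds away from concentrations of values.

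Let $L=C\ln(N/\epsilon\beta)$ and $\tau=\epsilon^2/(N+1/\epsilon)$. Here $C$ is a large constant, and $c_1,c_2$ below are small constants.

**Definition 5.1 (Good point).** For an empirical distribution $\hat F_i$ and a window $[\alpha,\alpha+w]$, let

$$\psi(\theta)=\ln\frac{\hat F_i([\alpha,\theta])+\tau}{\hat F_i((\theta,\alpha+w])+\tau},\qquad\kappa=\frac{c_1w}{L}.$$

A point $\theta$ in the middle third of the window is *good* if $\psi(\theta+d)-\psi(\theta-d)\le d/(100\kappa)$ for all $0<d\le\kappa$.

Let $\tilde Q_i(\vartheta)=\Pr_{\tilde F_i}[t_i\ge\vartheta]$. Take the concave envelope of the origin and the points $(\tilde Q_i(\vartheta),\vartheta\tilde Q_i(\vartheta))$. Each vertex other than the origin gives an *entry* $(i,\vartheta,\phi)$, where the ironed virtual value $\phi\le\vartheta$ is the slope to its left.

**Algorithm 1: Learning a score auction.**

**Input:** three independent batches of samples. The first has the size in Fact 3.3, and the other two have size $\lceil L/\tau\rceil$.

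1. Compute $\tilde F$ from the first batch. List its entries with $\phi>0$ in decreasing order of $\phi$.
2. Let $\hat F_j$ be the empirical marginals of the second batch. Set $\hat q_j=1$ for all $j$.
3. For each entry $(i,\vartheta,\phi)$ in order:
   - If $\vartheta\prod_j\hat q_j<3\epsilon$, leave the loop.
   - If bidder $i$ already has a threshold at most $\vartheta$, skip the entry.
   - Otherwise give her a new level $\ell$, ranked below all existing levels. Set $w_\ell=\epsilon/\prod_{j\ne i}\hat q_j$. Draw $\theta_\ell$ uniformly from the good points of the window $[\vartheta-2w_\ell,\vartheta-w_\ell]$. Set $\hat q_i=\hat F_i(\theta_\ell)$.
4. From the third batch, compute the estimates $\tilde\Delta_I$ and $\hat c_I$ of Lemma C.4.
5. Set $\Gamma_I=\tilde\Delta_I-\delta\hat c_I$, where $\delta=c_2\epsilon/L^2$.
6. **Return** the auction whose eligible bids are the prices $b^\Gamma_\ell$, each scored by the rank of its level.

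### 5.2 Revenue in every equilibrium

**Theorem 5.2.** Let $0<\epsilon,\beta\le1/2$, and let $F$ be any product prior on $[0,1]^N$. Algorithm 1 uses $O(L^2(N\epsilon^{-2}+\epsilon^{-3}))$ samples and polynomially many real-number operations. With probability at least $1-\beta$, its output has an equilibrium, and every equilibrium in the sense of Definition 3.2 is $O(\epsilon L^5)$-optimal.

*Proof sketch.* The reference play is nearly optimal. We measure an equilibrium's distance from it by a quantity $\mathcal E\ge0$. Summing the best-response inequalities with weight $\nu$ cancels all strategic interactions. Because of the perturbation, what remains says that the first-order change in revenue is at least $\mathcal E/(2\delta)-O(\epsilon L^5)$. Good thresholds bound the higher-order terms by $O(L^2\mathcal E/\epsilon+\epsilon L^2)$. For our choice of $\delta$, the gain in $\mathcal E$ outweighs the loss. Appendix C gives the proof. ∎

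Rescaling $\epsilon$ and applying Theorem 4.1 gives the main result.

**Corollary 5.3.** For $N\ge2$ bidders with independent values in $[0,1]$ and small $\epsilon$, the sample complexity of score auctions is $\tilde\Theta(N\epsilon^{-2}+\epsilon^{-3})$. This holds whether an auction is judged by its best or its worst equilibrium without overbidding.

## 6 Conclusion

For deterministic single-item score auctions, charging winners their bids adds $\epsilon^{-3}$ to the truthful sample complexity, up to logarithms. The extra term is inherent to the class, and it stops mattering once $N\ge1/\epsilon$. Whether a softmax allocation at positive temperature can avoid it remains open.

# Appendix

## A Auxiliary Lemmas

**Lemma A.1 (Monotone play).** Suppose that in an equilibrium every eligible bid of bidder $i$ wins with positive probability. Then her values above $\inf\mathcal A_i$ bid and earn positive utility, and her values below it abstain. Her bid and its score can be written as nondecreasing functions of her quantile.

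*Proof.* The claims about participation are immediate. Let $a<\tilde a$ be equilibrium bids of values $t,\tilde t$. Since $\tilde t$ weakly prefers $\tilde a$, we have $\pi_i(\tilde a)>\pi_i(a)$, so $\tilde a$ ranks higher. Adding the two best-response inequalities gives $(\tilde t-t)(\pi_i(\tilde a)-\pi_i(a))\ge0$. Hence value and bid are comonotone. ∎

**Lemma A.2 (Pairwise cancellation).** Give each bidder a set of agents of finite mass, and let $a,a'$ be two assignments of eligible bids to these agents. Let $\Lambda_i(b)$ and $\Lambda_i'(b)$ be the opposing mass that beats $b$ under $a$ and under $a'$. Then

$$\sum_i\int\big[\Lambda_i(a_i')-\Lambda_i(a_i)+\Lambda_i'(a_i)-\Lambda_i'(a_i')\big]\,d\nu=0.$$

*Proof.* Take agents of two different bidders, with bids $(a,a')$ and $(b,b')$. Together they contribute $\mathbf 1[b\succ a']-\mathbf 1[b\succ a]+\mathbf 1[b'\succ a]-\mathbf 1[b'\succ a']$, plus the same expression with the agents exchanged. Exactly one of any two opposing bids beats the other, so the total is $1-1+1-1=0$. Now apply Fubini's theorem. ∎

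Next consider two bidders who both satisfy Lemma A.1. Write $y,a(y)$ for bidder 1's quantile and bid, and $z,b(z)$ for bidder 2's. There are nondecreasing functions $X,Y,W$ such that bidder 1 wins iff $y>Y(z)$, equivalently $z<X(y)$, and bidder 2 wins iff $z>W(y)$. Thus $X\le W$ and $X(y)=\pi_1(a(y))$. If $b(z)>0$, then $Y(z)=\pi_2(b(z))$.

**Lemma A.3 (Myerson's identity in threshold form).** There is a nondecreasing $\theta_1:(0,1)\to[0,1]$ such that

$$F_1(\theta_1(z)-)\le Y(z)\le F_1(\theta_1(z)),\qquad U_1(t)=\int_0^1(t-\theta_1)^+dz,$$

and bidder 1's expected payment is $\int_0^1\theta_1(1-Y)\,dz$. For every value $t$ and bid $a$,

$$U_1(t)-(t-a)\pi_1(a)\ge\int_0^{\pi_1(a)}(\theta_1-t)^+dz+\int_{\pi_1(a)}^1(t-\theta_1)^+dz.\tag{3}$$

The same holds for bidder 2, with a function $\theta_2(y)$ and with $W$ in place of $Y$.

*Proof.* The function $U_1$ is convex, vanishes at $0$, and has slopes in $[0,1]$. Let $\theta_1$ be the generalized inverse of its derivative, which gives the formula for $U_1$. Since $(s-a)\pi_1(a)\le U_1(s)$ for all $s\in[0,1]$,

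$$a\pi_1(a)\ge\max_s\,[s\pi_1(a)-U_1(s)]=\int_0^{\pi_1(a)}\theta_1\,dz,$$

with equality for equilibrium bids. This gives (3) and the payment formula. For an equilibrium bid the left side of (3) vanishes. So the value at quantile $y$ is at least $\theta_1(z)$ when $y>Y(z)$, and at most $\theta_1(z)$ when $y<Y(z)$. ∎

## B Omitted Proofs in Section 4

We fix $c$ small, then $K$ large, and then take $\eta$ small. Under both priors each bidder has value $0$ with positive probability, so Lemmas A.1 and A.3 apply. A named quantile such as $1/4$ stands for an arbitrarily close quantile outside the exceptional null sets.

### B.1 The shape of a near-optimal equilibrium

**Lemma B.1.** For every $\epsilon$-optimal equilibrium under $F$ or $F'$, there is a number $\zeta$ with $|\zeta-7/8|\le0.01$ such that:

(a) $\int_0^\zeta(|\theta_1-r_0|+|Y-p|)\,dz+\int_\zeta^1(|\theta_1-1|+|Y-\frac12|)\,dz=O(\epsilon)$.

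(b) $X=\zeta+O(\epsilon)$ on $[\frac18,\frac38]$ and $X\ge1-O(\epsilon)$ on $[0.6,1]$. Also $Y\le p+O(\epsilon)$ on $[0,0.8]$ and $Y=\frac12+O(\epsilon)$ on $[0.9,0.95]$.

(c) $U_1(1)=(1-r_0)\zeta+O(\epsilon)$ and $0<U_1(r)\le\eta$.

(d) $0.16\eta\le U_2(v(z))\le0.2\eta$ for $z\ge\frac34$.

*Proof.* Let $\gamma=\frac14-(\theta_1-\frac12)(1-Y)$. The pair $(\theta_1,Y)$ lies on the completed graph of $F_1$, and $Y\ge p$. Using $(r_0-\frac12)(1-p)\le\frac14$, we check the four parts of this graph:

- If $\theta_1\le r_0$, then $Y=p$ and $\gamma\ge(r_0-\theta_1)/2$.
- If $r_0<\theta_1\le r$, then $\theta_1-r_0\le(Y-p)/10$, so $\gamma\ge(Y-p)/4-(\theta_1-r_0)\ge(Y-p)/7$.
- If $r<\theta_1<1$, then $Y=\frac12$ and $\gamma=(1-\theta_1)/2$.
- If $\theta_1=1$, then $Y\ge\frac12$ and $\gamma=(Y-\frac12)/2$.

For bidder 2 we have $\theta_2(1-W)\le\frac14$ and $(\theta_2-\frac12)(1-W)\le\eta/640$. So the following three integrands are nonnegative:

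$$D_1=\int_0^1\gamma\,dz,\qquad D_2=\int_0^p\Big[\tfrac14-\theta_2(1-W)\Big]dy,$$

$$D_3=\int_p^{1/2}\Big[\tfrac\eta{640}-(\theta_2-\tfrac12)(1-W)+\tfrac12(W-X)\Big]dy.$$

By Lemma A.3, revenue equals $\frac14-D_1+\int_0^1[\frac12X+\theta_2(1-W)]\,dy$. For $y<p$ we have $X=0$. For $y>p$ the integrand equals $\frac12-\frac12(W-X)+(\theta_2-\frac12)(1-W)$. Moreover,

$$\int_{1/2}^1(\theta_2-\tfrac12)(1-W)\,dy\le\frac\eta{40}\int_0^1(Y-\tfrac12)^+dz\le\frac{D_1}2.$$

Hence revenue is at most $\bar R-D_1/2-D_2-D_3$, where $\bar R=\frac14+\frac p4+\frac{1-p}2+(\frac12-p)\frac\eta{640}$.

Consider the truthful auction with decreasing priorities $\{t_1=1\}$, $\{z\ge\frac78\}$, $\{t_1\ge r_0\}$, $\{z\ge\frac14\}$. By the same formula it earns $\bar R-O(\xi\eta)$. Since $\xi\eta\le\epsilon$ for small $\eta$, we conclude that $D_1+D_2+D_3=O(\epsilon)$.

Let $\zeta$ be the length of $\{z:\theta_1(z)\le r\}$. The four cases give (a). Since $X(y)$ is the length of $\{z:Y(z)<y\}$, Markov's inequality gives the claims about $X$.

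At some $y\in[\frac18,\frac38]$ the integrand of $D_3$ is $O(\epsilon)$. That integrand is at least $\frac12(W-X)+\frac\eta{10}\min\{(W-\frac78)^2,\frac1{64}\}$. Hence $|\zeta-\frac78|=O(\sqrt c)\le0.01$. The claims about $Y$ now follow from (a) and monotonicity. Part (c) follows from (a) and Lemma A.3, which also give $U_1(r)=\zeta\eta/10+O(\epsilon)$.

For (d), the integrand of $D_2$ is $\gtrsim|\theta_2-\frac13|$, and that of $D_3$ is at least $\frac14(\frac12-\theta_2)^+$. Since $\theta_2$ is nondecreasing,

$$U_2(\tfrac12)=\int_0^1(\tfrac12-\theta_2)^+dy=\frac p6+O(\epsilon).$$

Finally, $U_2$ is nondecreasing and $1$-Lipschitz, and $0\le v(z)-\frac12\le\eta/40$ for $z\ge\frac34$. ∎

### B.2 Proof of Theorem 4.2

Suppose one auction has $\epsilon$-optimal equilibria under both priors. Primes mark quantities under $F'$.

**Step 1: bidder 1 gains little.** We claim that $\pi_1(a'(y))\ge X(3y/4)$ for $y\in\{\frac14,\frac78\}$. By Lemma B.1(b), $X(3y/4)>\frac34$. Take any $z$ strictly between these two numbers, so that $\pi_2(b(z))=Y(z)\le3y/4$. If $b(z)\succ a'(y)$, then $\pi_2'(b(z))\ge y$. This gives $U_2'(v(z))\ge\frac43U_2(v(z))$, contradicting Lemma B.1(d). So $a'(y)\succ b(z)$, which proves the claim.

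At $y=\frac78$ the value is $1$, and the bid $a'(y)$ wins with probability $1-O(\epsilon)$ under $F$. Hence $U_1(1)\ge U_1'(1)-O(\epsilon)$, and Lemma B.1(c) gives

$$\zeta'\le\zeta+O(\epsilon).\tag{4}$$

At $y=\frac14$ the value is $r$. The bid $a'(y)$ wins with probability at least $\zeta-O(\epsilon)$ under $F$, and at most $\zeta'+O(\epsilon)$ under $F'$. Therefore

$$U_1'(r)\le(1+O(\epsilon))\,U_1(r).\tag{5}$$

**Step 2: bidder 2 gains little above the cut.** Let $z_1=0.95$. An agent $y$ with $\frac14<y<\min\{\frac12,Y(0.9)\}$ has value $r$ and $X(y)\le0.9$. If $a(y)\succ b'(z_1)$, then $U_1'(r)\ge(0.95/0.9)U_1(r)$, contradicting (5). So $\pi_2(b'(z_1))\ge\frac12-O(\epsilon)$. Since $\pi_2'(b'(z_1))\le\frac12+O(\epsilon)$, Lemma B.1(d) gives

$$U_2'(v(z_1))\le U_2(v(z_1))+O(\eta^2).\tag{6}$$

**Step 3: bidder 2 gains more below the cut.** Match agents under $F$ to agents under $F'$ as follows. Bidder 2's agents, and bidder 1's agents above $\frac12$, are matched to themselves. Bidder 1's agent $y<e^{-\xi}/2$ is matched to $e^\xi y$. This matching preserves both values and $\nu$. It covers every agent under $F'$. Under $F$ it leaves out the set $E=[e^{-\xi}/2,1/2]$, which has mass $\xi$ and value $r$.

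The atoms at $r$ and $1$ earn positive utility, and there are no other positive atoms. By Lemma A.1, matched agents therefore participate under both priors or under neither. The participants have finite mass. For a participant with value $t$ and bids $a,a'$, define

$$\mathrm{reg}=\ln\frac{(t-a)\pi_i(a)}{(t-a')\pi_i(a')}\ge0,\qquad\mathrm{reg}'=\ln\frac{(t-a')\pi_i'(a')}{(t-a)\pi_i'(a)}\ge0.$$

The prices cancel in $\mathrm{reg}+\mathrm{reg}'$. Expand the remaining terms by (1). Lemma A.2 removes all interactions between matched agents, leaving only the effect of $E$ on bidder 2:

$$\begin{aligned}\sum_i\int(\mathrm{reg}+\mathrm{reg}')\,d\nu&=\int_E\big[\nu\{z:b(z)\succ a(y)\}-\nu\{z:b'(z)\succ a(y)\}\big]\,\nu(dy)\\&=\int_E\ln\frac{\pi_1'(a(y))}{\pi_1(a(y))}\,\nu(dy)\le\xi\ln\frac{U_1'(r)}{U_1(r)}\le O(\xi\eta).\end{aligned}\tag{7}$$

The last step uses (5).

For $z\in[0.75,0.8]$, let $\theta^\dagger(z)$ be the infimum of the values in $[r_0,r)$ whose bid under $F'$ beats $b(z)$. Set $\theta^\dagger(z)=r$ if there is no such value. A value $t\in(\theta^\dagger(z),r)$ has $\pi_1(a')\ge z$. By (3) and $U_1(t)\le\eta$, every participating value $t\in[r_0,r)$ satisfies

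$$\mathrm{reg}\ge\frac1\eta\int_{0.75}^{0.8}\mathbf 1[t>\theta^\dagger(z)]\,(\theta_1(z)-t)^+dz.$$

On $[r_0,r)$ we have $F_1=\eta H$ and $F_1'=e^\xi\eta H$, where $H(t)=1+10(t-r_0)/\eta$. In terms of values, $\nu$ has density $\frac{d}{dt}\ln H\in[5/\eta,10/\eta]$ there. Also $\theta_1(z)\le r$ for $z\le0.8$. Integrating over $t$ and using (7) gives

$$\int_{0.75}^{0.8}\big((\theta_1-\theta^\dagger)^+\big)^2dz\lesssim\eta^3\xi.$$

So some $z_0\in[0.75,0.8]$ has $\theta_1(z_0)-\theta^\dagger(z_0)\le O(\eta\sqrt{\xi\eta})$.

By Lemma B.1(b), $Y(z_0)<2\eta$, and therefore $\pi_2(b(z_0))=Y(z_0)\le\eta H(\max\{\theta_1(z_0),r_0\})$. By the definition of $\theta^\dagger$, we have $\pi_2'(b(z_0))\ge e^\xi\eta H(\theta^\dagger(z_0))$. The logarithm of the ratio of these probabilities is at least $\xi-O(\sqrt{\xi\eta})=\xi(1-O(K^{-1/2}))$. For large $K$,

$$U_2'(v(z_0))\ge e^{\xi/2}\,U_2(v(z_0))\ge U_2(v(z_0))+0.08\,\xi\eta.\tag{8}$$

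**Step 4: contradiction.** Under either prior, the envelope formula and Lemma B.1(a) give

$$U_2(v(z_1))-U_2(v(z_0))=\frac\eta{10}\int_{z_0}^{z_1}Y\,dz=\frac\eta{20}(z_1-\zeta)+O(\eta^2).$$

Subtract the two identities and apply (4), (6) and (8). We obtain $0.08\,\xi\eta\le O(\eta^2)$, with a constant independent of $K$. This is false for large $K$. ∎

### B.3 Proof of Theorem 4.1

**The term $\epsilon^{-3}$.** Add $N-2$ bidders of value zero to $F$ and $F'$. By Theorem 4.2, a successful learner distinguishes the two priors with probability at least $2/3$. Their likelihood ratio is $e^\xi$ on an event of probability $2\eta$, and $1+O(\xi\eta)$ elsewhere. Their $\chi^2$-divergence, and hence their KL-divergence, is $O(\xi^2\eta)=O(\epsilon^3)$. Pinsker's inequality gives $n=\Omega(\epsilon^{-3})$.

**The term $N\epsilon^{-2}$.** Let $\gamma\le1/8$ be a large constant multiple of $\epsilon$. For $\sigma\in\{\pm1\}^N$, set

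$$\Pr[t_i\ge t]=\frac1{4N(t-\sigma_i\gamma)}\qquad(\tfrac12\le t\le1),$$

and put the remaining probability at $0$. The virtual value is $\sigma_i\gamma$ on $[\frac12,1)$ and $1$ at the atom $1$. By Myerson's identity, equilibrium revenue is at most the winner's expected virtual value, while $\mathrm{OPT}$ is the expected positive part of the largest virtual value.

All of a bidder's opponents have value zero with probability at least $1/3$, so Lemma A.1 applies. Guess $\sigma_i=+1$ iff $\inf\mathcal A_i\le\frac34$. A wrong guess costs $\Omega(\gamma/N)$ on the event that only bidder $i$ has positive value, and these events are disjoint. So an $\epsilon$-optimal equilibrium implies at most $N/20$ wrong guesses. A successful learner thus makes fewer than $0.4N$ wrong guesses in expectation.

Flipping $\sigma_i$ changes one sample by KL-divergence $O(\gamma^2/N)$. If $n$ is at most a small multiple of $N/\gamma^2$ and $\sigma$ is uniform, each guess is wrong with probability at least $0.45$. This is a contradiction. ∎

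## C Omitted Proofs in Section 5

We may assume $\epsilon L^5\le1$, since otherwise the revenue claim is trivial. In particular, $\epsilon$ is small. We condition on Fact 3.3, applied with failure probability $\beta/3$, and on the event that for all bidders $i$ and intervals $J$,

$$|\hat F_i(J)-F_i(J)|\le\sqrt{\tau\min\{F_i(J),\hat F_i(J)\}}+\tau.\tag{9}$$

This event has probability at least $1-\beta/3$ by the relative Vapnik–Chervonenkis inequality [2].

The function $\psi$ in Definition 5.1 is nondecreasing, with total increase at most $L$. The weak-type Hardy–Littlewood inequality [7] states that, for a finite measure $\mu$ on $\mathbb R$, the set where $\sup_d\mu([\theta-d,\theta+d])/(2d)>\lambda$ has length at most $3\mu(\mathbb R)/\lambda$. For small $c_1$, the good points therefore have positive length. Almost surely no threshold is an atom of the true prior. The points that are not good form one interval for each pair of jumps of $\psi$, so a good point can be sampled efficiently.

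### C.1 The reference play

If no level is created, then $\mathrm{OPT}(F)=O(\epsilon)$ and we are done. Otherwise let $\ell_0$ be the lowest level. For a step $I$ of bidder $i$, put $q_I=F_i(\theta_I)$ and $\omega_I=\min\{m_{\ell^-},m_{\ell^+}\}$.

**Lemma C.1.** The following hold.

(a) Each bidder's windows lie in $(0,1)$ and have disjoint interiors, with lower levels further left.

(b) The levels above $\ell_0$ have total mass at most $\ln(1/\epsilon)$. In particular, $X_\ell\ge\epsilon$, $q_I\ge\epsilon$ and $\sum_I\omega_I\le L$.

(c) $w_\ell\ge\epsilon$ and $\epsilon/2\le w_\ell X_\ell\le2\epsilon$.

(d) $\sum_I\tau/q_I\le\epsilon$.

(e) If the loop stops at an entry with virtual value $\phi_*$, then $\phi_*\Pr[\text{no sale}]=O(\epsilon)$ in the reference play.

*Proof.* When a level is created, $w_\ell\le\vartheta/3$. Widths never decrease, and $\vartheta$ lies below the bidder's previous threshold. This gives (a).

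Let $q_j$ be the true counterpart of $\hat q_j$. Just before a level is created, $\prod_j\hat q_j\ge3\epsilon$, so $\sum_j(1/\hat q_j-1)\le1/\epsilon$. Apply (9) to half-lines and use Cauchy–Schwarz:

$$\sum_j|q_j/\hat q_j-1|\le\sqrt{2\tau N/\epsilon}+\tau(N+1/\epsilon)\lesssim\sqrt\epsilon.$$

Every subproduct of the $q_j$ is then within a factor $2$ of its estimate, which gives (b) and (c).

For (d), each bidder has at most $1/\epsilon$ levels, and $\sum_j1/q_j\le N+1/\epsilon$ just before $\ell_0$ is created. For (e), creating $\ell_0$ changes one factor, and that factor satisfies $q_i\le2\hat q_i+2\tau$. So $\Pr[\text{no sale}]\le4\prod_j\hat q_j+4\tau$. Now use the stopping rule and $\phi_*\le\vartheta$. ∎

**Lemma C.2 (Little mass near thresholds).** For every step $I$ and $0<d\le\kappa_I$, the agents of its bidder with $|t-\theta_I|<d$ have mass at most

$$\frac{\omega_Id}{2\kappa_I}+\frac{4\tau}{q_I}.$$

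*Proof.* The threshold splits its window into two sides. Let $\mu$ be the smaller of their true probabilities, and $\hat\mu$ the smaller of their empirical probabilities. Goodness gives $\hat F_i((\theta_I-d,\theta_I+d])\le(\hat\mu+\tau)d/(50\kappa_I)$. By (9), the true probability of this interval is at most $0.08\mu d/\kappa_I+3\tau$.

Since $\mu\le q_I$, the agents in question have quantiles at least $0.8q_I$. Their mass is thus at most $0.1\mu d/(\kappa_Iq_I)+4\tau/q_I$. The two sides of the window have reference levels $\ell^-$ and $\ell^+$, so $\omega_I\ge\ln(1+\mu/q_I)\ge\mu/(2q_I)$. ∎

**Lemma C.3.** At prices $\bar b$, the reference play earns at least $\mathrm{OPT}(F)-O(\epsilon L^2)$.

*Proof.* By (2), $\bar b_{\ell^+}X_{\ell^+}-\bar b_{\ell^-}X_{\ell^-}=\theta_I(X_{\ell^+}-X_{\ell^-})$. So expected revenue is unchanged if the winner instead pays the threshold of her lowest winning level.

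Label each level by the virtual value of the entry that created it. Label abstention by $\phi_*$, with $\phi_*=0$ if the list was exhausted. Let $\lambda_j$ be bidder $j$'s label, and let $\lambda_{-i}=\max(\phi_*,\max_{j\ne i}\lambda_j)$. Let $\lambda_{(2)}$ be the second largest of $\phi_*,\lambda_1,\dots,\lambda_N$. Let $f_j$ be the distribution function of bidder $j$'s ironed virtual value under $\tilde F_j$, and let $g_j$ be that of $\lambda_j$ under $F_j$. Stochastic dominance and the lowering of thresholds give $g_j(s)\le f_j(s)$ for $s\ge\phi_*$.

Fix the opponents of $i$. Consider the position in the list of their highest level, or the stopping position if they all abstain. Let $(i,\vartheta,\phi)$ be her last entry before that position. Her earlier entries have virtual value at least $\lambda_{-i}$, and her later ones at most $\lambda_{-i}$. Hence

$$(\vartheta-\lambda_{-i})\,\tilde Q_i(\vartheta)=\int_{\lambda_{-i}}^1(1-f_i)\,ds.$$

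If she has no such entry, she cannot win and the integral is zero. Otherwise she faces a threshold $\theta_\ell\in[\vartheta-2w_\ell,\vartheta]$, and meets it with probability at least $\tilde Q_i(\vartheta)$.

She faces $\theta_\ell$ with probability $X_\ell-X_{\ell^-}$, where $\ell^-$ is her next lower level and $X_{\ell^-}=0$ if there is none. By Lemma C.1, $\sum_\ell w_\ell(X_\ell-X_{\ell^-})\lesssim\epsilon L$ for each bidder, and the participation probabilities sum to $O(L)$. The discounts $2w_\ell$ thus cost $O(\epsilon L^2)$ in total. Up to this error, revenue plus $\phi_*\Pr[\text{no sale}]$ is at least

$$\mathbb E\Big[\lambda_{(2)}+\sum_i\int_{\lambda_{-i}}^1(1-f_i)\,ds\Big]=\phi_*+\int_{\phi_*}^1\Big[1-\prod_jg_j-\sum_i(f_i-g_i)\prod_{j\ne i}g_j\Big]ds.$$

Since $f_j\ge g_j$, this is at least $\phi_*+\int_{\phi_*}^1(1-\prod_jf_j)\,ds\ge\mathrm{OPT}(\tilde F)$. Lemma C.1(e) and Fact 3.3 finish the proof. ∎

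### C.2 Estimating the steps

Let $s_I=\epsilon^2w_I$. Induction in (2) shows that for each level $\ell$ of bidder $i$,

$$|b_\ell^\Gamma-b_\ell^{\Gamma'}|\le\sum_{I\text{ of }i}|\Gamma_I-\Gamma_I'|.\tag{10}$$

**Lemma C.4.** From the third batch one can compute $\tilde\Delta_I$ and $\hat c_I$ such that, with probability at least $1-\beta/3$, the errors $\rho_I=\tilde\Delta_I-\Delta_I$ satisfy

$$0<\rho_I\lesssim\min\Big\{\epsilon,\sqrt{s_I(e^{\tilde\Delta_I}-1)}\Big\},\qquad\sum_{I\text{ of }i}\rho_I\lesssim\epsilon L,$$

and moreover $|\hat c_I|\le\tilde\Delta_I$ and $|\hat c_I-c_I|\lesssim\epsilon L$.

*Proof.* We drop the index $I$ and take a union bound over the at most $N/\epsilon$ steps. Let $B=e^\Delta-1=(X_{\ell^+}-X_{\ell^-})/X_{\ell^-}$. Both numerator and denominator are probabilities of events in the reference play. Let $\hat B$ be the ratio of their empirical frequencies. Bernstein's inequality and $\tau/X_{\ell^-}\le\epsilon^2$ give

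$$|\hat B-B|\lesssim(\sqrt B+B)\sqrt{\tau/X_{\ell^-}}+\tau/X_{\ell^-}.$$

Divide by $1+B=X_{\ell^+}/X_{\ell^-}$. Lemma C.1 gives $\tau/X_{\ell^+}\le2s$ and $Bs\le2\epsilon^2$, so

$$\frac{|\hat B-B|}{1+B}\lesssim\sqrt{s(B+s)}\lesssim\epsilon.$$

In particular, $\hat B+s$ and $B+s$ agree up to a constant factor. Set $\tilde\Delta=\ln(1+\hat B)+C'\sqrt{s(\hat B+s)}$ for a large constant $C'$. Then $s\le\rho\lesssim\sqrt{s(B+s)}$ and $e^{\tilde\Delta}-1\ge B+s$, which proves the first claim.

Each bidder has at most $L$ steps with $\Delta\ge1$, and each contributes $O(\epsilon)$ to the sum. For her other steps, use Cauchy–Schwarz with $\sum s\le\epsilon^2$ and $\sum B\le2L$.

Finally, $c_I$ is the mean of a variable bounded by $1$ in absolute value, and $|c_I|\le\Delta_I$. Let $\hat c_I$ be its empirical mean, computed with $b^{\tilde\Delta}$ in place of $\bar b$ and clipped to $[-\tilde\Delta_I,\tilde\Delta_I]$. Hoeffding's inequality and (10) bound the error by $O(\sqrt\tau+\epsilon L)$. ∎

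We condition on this event too, and write $b=b^\Gamma$. Since $\Gamma_I>0$, each bidder's prices are positive and strictly increasing in rank, so the output is a score auction. By (10),

$$|b_\ell-\bar b_\ell|\lesssim\epsilon L.\tag{11}$$

For $t>b_{\ell^+}$, let $A_I(t)=\ln\frac{t-b_{\ell^-}}{t-b_{\ell^+}}$, so that $A_I(\theta_I)=\Gamma_I$. For $b_{\ell^+}<t<t'\le1$, direct computation gives

$$A_I(t)-A_I(t')=\ln\Big(1+\frac{(t'-t)(e^{A_I(t)}-1)}{t'-b_{\ell^-}}\Big).$$

Thus $A_I$ is decreasing, and with $d=|t-\theta_I|$,

$$G_I(t):=|A_I(t)-\Gamma_I|\ge\ln\big(1+d(e^{\Gamma_I}-1)\big)\ge d\,\Gamma_I\ge d\,\tilde\Delta_I/2.\tag{12}$$

### C.3 Comparing an equilibrium with the reference play

From now on, primes mark equilibrium quantities.

**Lemma C.5.** The output has an equilibrium. In every equilibrium, every level wins with positive probability.

*Proof.* Give overbids the payoff $-1$. The resulting game has independent types, finitely many actions and bounded payoffs, so it has an equilibrium [14]. That equilibrium satisfies Definition 3.2.

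Now fix any equilibrium, and let bidder $i$ own $\ell_0$. Since nobody overbids, $X'_{\ell_0}\ge X_{\ell_0}>0$, so Lemma A.1 applies to her. Every other bidder abstains with positive probability. If she abstains or bids $\ell_0$ with positive probability, we are done.

Otherwise, let $\ell^*$ be the lowest level she uses with positive probability. Opposing levels below $\ell^*$ never win, and those above it sometimes do. So every opposing agent whose reference level is above $\ell^*$ bids above $\ell^*$. Hence $X'_{\ell^*}\le X_{\ell^*}$ and $\ln(X'_{\ell^*}/X'_{\ell_0})\le\sum_I\Delta_I$, where the sum runs over her steps between the two levels.

Her smallest quantiles bid $\ell^*$. Since $\nu$ has infinite mass near $0$, Lemma C.2 shows that they have $t\le\theta_I-\kappa_I$ for each of these steps. By (12) and $\kappa_I\ge2\delta$,

$$A_I(t)\ge(1+\kappa_I)(1-\delta)\tilde\Delta_I>\Delta_I.$$

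So these agents strictly prefer $\ell_0$, a contradiction. ∎

Fix an equilibrium. By Lemma A.1 it is monotone and has the same participants as the reference play. Each participant gets from her reference level to her equilibrium level by *crossing* some of her steps. Put $\sigma=1$ for an upward crossing, where $t\le\theta_I$, and $\sigma=-1$ for a downward crossing, where $t\ge\theta_I$.

Write $\mathsf S[\,\cdot\,]$ for a quantity summed over an agent's crossings and then integrated against $\nu$ over the agents of all bidders. Define $\mathcal E=\mathsf S[G_I(t)]$.

**Lemma C.6.** We have $\mathcal E/2\le\delta\,\mathsf S[\sigma\hat c_I]+O(\epsilon^2L^3)$.

*Proof.* Agents who sit at $\ell_0$ in both plays beat no opposing bid and may be discarded. By Lemma C.5, the remaining participants have finite mass, so Lemma A.2 gives $\mathsf S[\sigma\Delta_I']=\mathsf S[\sigma\Delta_I]$. Each agent weakly prefers her equilibrium level to her reference level, so $\mathsf S[\sigma A_I(t)]\le\mathsf S[\sigma\Delta_I']$. Since $\sigma(A_I(t)-\Delta_I)=G_I(t)+\sigma\rho_I-\delta\sigma\hat c_I$, we obtain

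$$\mathcal E\le\delta\,\mathsf S[\sigma\hat c_I]+\mathsf S[\rho_I\mathbf 1_{\sigma=-1}]<\infty.\tag{13}$$

Let $M=e^{\Gamma_I}-1$. Because $\delta L$ is small, $M\ge(e^{\tilde\Delta_I}-1)/2$. If $dM\ge1$, then $G_I(t)\ge\ln2\ge2\rho_I$. Otherwise $G_I(t)\ge dM/2$, while $\rho_I\lesssim\sqrt{s_IM}$ gives $\rho_I\le dM/4+O(s_I/d)$. In both cases,

$$\rho_I\le G_I(t)/2+O(\min\{\epsilon,s_I/d\}).$$

It remains to sum the last term over downward crossings.

*Crossings with $d\ge\kappa_I$.* Fix an agent. At most two of her windows contain $t$, and each has $w_I/d\lesssim L$. For any other window, $d\ge w_I/3$, so each of its points $u$ has $\max\{|u-t|,\epsilon\}\le3d$. Over these windows,

$$\sum_I\frac{w_I}{d}\le3\int_0^1\frac{du}{\max\{|u-t|,\epsilon\}}\lesssim L.$$

Agents who move down start above $\ell_0$, so their total mass is at most $L$. These crossings contribute $O(\epsilon^2L^2)$.

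*Crossings with $d<\kappa_I$.* By Lemma C.2, step $I$ contributes at most

$$\frac{4\epsilon\tau}{q_I}+\frac{\omega_I}{2\kappa_I}\int_0^{\kappa_I}\min\{\epsilon,s_I/u\}\,du\lesssim\frac{\epsilon\tau}{q_I}+\omega_I\epsilon^2L^2.$$

By Lemma C.1, the sum over steps is $O(\epsilon^2L^3)$. Substituting into (13) proves the lemma. ∎

### C.4 Proof of Theorem 5.2

**Two kinds of crossings.** Let $z_I$ be the mass of agents that cross $I$ with $d<\kappa_I$. By monotonicity they all cross in one direction $\sigma_I$. Call $I$ *heavy* if $z_I\ge16\tau/q_I$. Call a crossing *short* if $I$ is heavy and $d<\kappa_I$.

For a heavy step, Lemma C.2 gives $z_I\le\frac23\omega_I$. It also shows that at least half of this mass has $d\ge\kappa_Iz_I/(2\omega_I)$. By (12) and $\kappa_I\gtrsim\epsilon/L$,

$$\Sigma_2:=\sum_{I\text{ heavy}}\frac{\Delta_Iz_I^2}{\omega_I}\lesssim\frac L\epsilon\,\mathcal E.\tag{14}$$

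Every other crossing has $d\ge\kappa_I$ or is counted in $z_I$ for a step that is not heavy. The latter have total mass $O(\epsilon)$ by Lemma C.1(d). Hence

$$\Sigma_1:=\mathsf S[\tilde\Delta_I\mathbf 1_{\text{not short}}]\lesssim\frac L\epsilon\,\mathcal E+\epsilon L.\tag{15}$$

An agent making a short crossing has her value inside that step's window. So she makes at most one, and it is her first crossing. Performing only the short crossings yields a monotone *intermediate play*, with masses $m''_\ell\le3m_\ell$.

At prices $\bar b$, a monotone play with masses $m$ has revenue

$$R(m)=\sum_\ell\bar b_\ell\,p_\ell,\qquad p_\ell=e^{-T_\ell}(1-e^{-m_\ell}),$$

where $T_\ell$ is the total mass strictly above $\ell$. If $m_{\ell_0}=\infty$, we read $e^{-m_{\ell_0}}$ as $0$.

**From the reference play to the intermediate play.** Let $\partial_I=\partial/\partial m_{\ell^+}-\partial/\partial m_{\ell^-}$. Then

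$$\partial_IR=(\bar b_{\ell^+}-\bar b_{\ell^-})\,e^{-T_{\ell^-}}+\sum_{\ell\in I}(\bar b_{\ell^+}-\bar b_\ell)\,p_\ell.$$

By (2), this equals $c_I$ at the reference masses. Since $\bar b_{\ell^+}-\bar b_{\ell^-}\le\Delta_I$, it is $O(\Delta_I)$ along the whole segment from $m$ to $m''$.

We bound the second derivatives on this segment in two cases.

- Suppose step $J$ has no endpoint in $I$. Then $\partial_J$ fixes each $m_\ell$ with $\ell\in I$, and changes all the quantities $T$ in the formula at one common rate, $0$ or $1$. Hence $|\partial_J\partial_IR|\lesssim\Delta_I$.
- The other steps $J$ satisfy $\sum_J\omega_J\le2\Delta_I$. For them $|\partial_J\partial_IR|\lesssim1$, because $R$ is the mean of a $[0,1]$-valued function of independent Poisson variables with means $m_\ell$.

Together these give $\sum_J|\partial_I\partial_JR|\,\omega_J\lesssim L\Delta_I$. Now use $2z_Iz_J\le z_I^2\omega_J/\omega_I+z_J^2\omega_I/\omega_J$ for heavy steps, and apply Taylor's theorem:

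$$R(m'')\ge R(m)+\sum_{I\text{ heavy}}\sigma_Ic_Iz_I-O(L\Sigma_2).$$

The heavy steps have $\sum_Iz_I\le L$. So by Lemma C.4,

$$R(m'')\ge R(m)+\mathsf S[\sigma\hat c_I]-O(\Sigma_1+L\Sigma_2+\epsilon L^2).\tag{16}$$

**From the intermediate play to the equilibrium.** Run both plays on the same quantiles, and recall that probability is at most mass. The sums below run over one agent's crossings that are not short.

If the winner is unchanged, her price changes by at most $\sum\Delta_I$. If the winner changes from $i$ to $j$, compare $j$'s equilibrium level with $i$'s intermediate level.

- If it is higher, then $j$ moved up past $i$'s intermediate level. The intermediate mass that $j$ passed is at most $3\sum\Delta_I$.
- If it is lower, then $i$ moved down past $j$'s equilibrium level. Since $i$ weakly prefers her equilibrium level to her intermediate level, the equilibrium mass that she passed is $\sum\Delta_I'\le\sum A_I(t)\le\sum\Gamma_I\le2\sum\tilde\Delta_I$.

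Integrating over the agent who moves gives $|R(m')-R(m'')|\lesssim\Sigma_1$.

**Conclusion.** Combining this bound with (14)–(16) and Lemma C.6,

$$R(m')\ge R(m)+\mathcal E\Big(\frac1{2\delta}-O\Big(\frac{L^2}\epsilon\Big)\Big)-O\Big(\frac{\epsilon^2L^3}\delta+\epsilon L^2\Big).$$

The hidden constants do not depend on $c_2$. For $\delta=c_2\epsilon/L^2$ with $c_2$ small, the coefficient of $\mathcal E$ is nonnegative, so $R(m')\ge R(m)-O(\epsilon L^5)$. By (11), the actual equilibrium revenue is at least $R(m')-O(\epsilon L)$. Lemma C.3 then shows that it is at least $\mathrm{OPT}(F)-O(\epsilon L^5)$. ∎
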